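# Choosing the Base Model for Diagnostic Transport: Sharp and Dimension-Free Regret for Transported Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnostic-transport distributionally robust optimization (DT-DRO) corrects a base model by optimal transport and applies the same map to a Wasserstein ball around that model. Any continuous base can be carried to the same corrected center, so we ask whether the choice of base still matters. For Gaussian bases and arbitrary bounded centers, we determine the worst-case decision regret up to universal constants, jointly in the radius, the Wasserstein order, the outcome dimension and the rank of the loss. For linear losses and a type-$\infty$ ball of radius $\varepsilon$ in dimension $d$, the best fixed base has regret of order $\min\{d^{1/4}\varepsilon,\sqrt\varepsilon\}$. Matching the base covariance to the center can leave constant regret at arbitrarily small radii. Adding a ridge of order $\varepsilon^2$ to that covariance gives regret of order $\varepsilon$ in every dimension, and no measurable transport does better. For the original scalar procedure, we show that worst-case regret has order $n^{-1/4}$, compared with $O(n^{-1/2})$ when only the center is corrected.

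## 1 Introduction

Many decisions face a long vector of uncertain outcomes but are judged by a few summaries of it. A route is judged by its total travel time, and a reserve plan by its aggregate shortage. A useful robust model should protect these summaries without charging for every coordinate.

Distributionally robust optimization (DRO) provides protection by minimizing the largest expected loss over an ambiguity set. Zhou, Cucuzzella and Zhu (2026), henceforth ZCZ, obtain this set from a base predictive model. They estimate the minimum-displacement map from the base to the true law and push an entire Wasserstein ball through it. Their risk certificate depends on the modulus of continuity of the fitted map. It gives no uniform rate, because that map is arbitrarily steep when the outcome law has well-separated modes.

In this construction the base has two roles. It is a first guess of the outcome law, and it determines which perturbations of the corrected law are cheap. The transport repairs the first guess, but the second role remains. This raises our question: *once the center has been corrected, how much regret can the transported geometry cause, and which base makes it smallest?*

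We answer it for vector outcomes and Gaussian bases. Suppose the ball has order $p$ and radius $\varepsilon$, and the loss of each decision depends on at most $k$ linear summaries of a $d$-dimensional outcome. Write $u=\sqrt k\,\varepsilon\le1$ and $\beta=p/(p+1)$. For unit diameter and unit Lipschitz constant, the worst-case regret has the following orders.

| Choice of transport | Worst-case regret | Result |
|---|---|---|
| Best base fixed before the center is known | $\min\{(d/k)^{\beta/2-1/4}u^\beta,\ u^{1/2}\}$ | Theorem 3 |
| Base with the covariance of the center | constant, already for $d=6$ | Theorem 4 |
| The same base with a tuned ridge | $u^\beta$ | Theorem 1 |
| Best measurable map from a Gaussian | $u^\beta$ | Theorem 2 |

The last two rows are the main result. A covariance adjustment makes the minimum-displacement map optimal in the worst case among all transports. It removes the dependence on $d$ without knowledge of the summaries and without any regularity of the center. Section 5 gives the sharp rate for the scalar algorithm exactly as ZCZ define it.

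**Related Work.** Wasserstein DRO and its duality are developed by Mohajerin Esfahani and Kuhn (2018) and Gao and Kleywegt (2023). ZCZ give a condition under which the transported geometry improves the robust certificate. They note that this comparison does not concern realized losses, and that their certificate need not be linear in the radius without slope control.

The closest general result is due to Carlier, Delalande and Mérigot (2024). For a source with bounded density on a ball, they prove sharp Hölder stability of the pushforward by a nonsmooth optimal map. The split into short and long moves, which produces our exponent $\beta$, is theirs. Their key estimate (Corollary 2.2) contains a factor $8^d$, and they do not choose the source or treat low-rank losses. Gwozdz (2026) proves dimension-free Lipschitz bounds for optimal maps onto compactly supported log-concave targets, a class that excludes discrete and multimodal centers. Wang and Wang (2026) study dimension dependence in a different stability problem, where the map is recomputed for a new target.

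Our proofs use several known ideas. Controlling near-maximizers of a Gaussian process through convexity goes back to Kim and Pollard (1990). The Hessian formula for a Gaussian-smoothed potential is standard in online learning (Abernethy et al., 2014). Theorem 2 adapts the latent-space isoperimetry of Fawzi, Fawzi and Fawzi (2018) and Issenhuth et al. (2023). The lower bound in Theorem 3 uses the Poisson form of the Gumbel-max construction (Maddison, Tarlow and Minka, 2014).

## 2 Problem Setup

We work at a fixed context and omit it from the notation. Let $\mathbb P^\star$ be the true outcome law on $\mathbb R^d$. Let $\widehat{\mathbb P}$ be the corrected center, with covariance $\Sigma$ and support of diameter at most $\Delta$. We write $\gamma$ for a standard Gaussian law and $\mathsf W_p$ for the Wasserstein distance of order $p\in[1,\infty]$.

A *transport* is a bounded Borel map $S:\mathbb R^{d'}\to\mathbb R^d$, for any $d'$, with $S_\#\gamma=\widehat{\mathbb P}$. Its ambiguity set is
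$$
\mathcal U(S)=\{S_\#\mathbb Q:\mathsf W_p(\mathbb Q,\gamma)\le\varepsilon\}.
$$

Consider a base $N(\mu,K)$ with $K\succ0$. The map to $\widehat{\mathbb P}$ with least squared displacement is the gradient of a convex function $\varphi$. It is the only such gradient with this pushforward, up to null sets (Brenier, 1991; McCann, 1995). All subgradients of $\varphi$ lie in the convex hull of the support of $\widehat{\mathbb P}$. Fix any Borel selection $T\in\partial\varphi$ and put
$$
S_K(s)=T(\mu+K^{1/2}s).
$$
Then $\mathcal U(S_K)$ is the DT-DRO set whose source ball is measured in the standardized coordinates of the base. Changing $\mu$, or multiplying $K$ by a scalar, does not change it.

Let $\mathcal F_k$, for $1\le k\le d$, consist of the functions $g(Py)$ with $g$ 1-Lipschitz and $P$ an orthogonal projection of rank at most $k$.

**Assumption 1 (Decision regularity).** The decision set $\mathcal Z$ is compact, the loss $\ell$ is continuous, and $\ell(z,\cdot)/L\in\mathcal F_k$ for every $z$. The projection may depend on $z$.

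Linear losses have $k=1$. A maximum of $R$ affine functions has $k\le R$, and every Lipschitz loss has $k\le d$. Define the *width*
$$
\Omega_k(S)=\sup_{\mathbb Q\in\mathcal U(S)}\ \sup_{f\in\mathcal F_k}\big(\mathbb E_{\mathbb Q}f-\mathbb E_{\widehat{\mathbb P}}f\big).
$$
This is the radius of $\mathcal U(S)$ in the order-one version of the projection-robust Wasserstein distance (Paty and Cuturi, 2019).

Let $\widehat z$ minimize $\sup_{\mathbb Q\in\mathcal U(S)}\mathbb E_{\mathbb Q}\ell(z,Y)$, with value $\widehat v$. Write $\mathcal L^\star(z)=\mathbb E_{\mathbb P^\star}\ell(z,Y)$ and $v^\star=\min_z\mathcal L^\star(z)$.

**Lemma 1 (Width and regret).** *Under Assumption 1, if $\mathbb P^\star\in\mathcal U(S)$, then*
$$
0\le\mathcal L^\star(\widehat z)-v^\star\le\widehat v-v^\star\le2L\,\Omega_k(S).
$$
*If $\widehat{\mathbb P}=\mathbb P^\star$, the supremum of the regret $\mathcal L^\star(\widehat z)-v^\star$ over problems satisfying Assumption 1 equals $L\,\Omega_k(S)$.*

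The width is therefore exactly the regret that the geometry can cause after perfect calibration. Throughout,
$$
u=\sqrt k\,\varepsilon,\qquad\beta=\frac p{p+1},
$$
with $\beta=1$ when $p=\infty$.

## 3 Proposed Framework

### 3.1 Ridge-refitted base

We keep the corrected center and the minimum-displacement rule, and replace the base covariance by
$$
K_\rho=\Sigma+\rho^2\Delta^2I. \tag{1}
$$
The two terms have different purposes. (i) Matching $\Sigma$ bounds the average slope of the transport in every direction, while the trace of $\Sigma$ is at most $\Delta^2/2$ in any dimension. (ii) The ridge keeps this slope bound valid under perturbations of size $\rho$, including in directions where the center has almost no variance.

### 3.2 Computational algorithm

**Algorithm 1 (Ridge-refitted DT-DRO).**

1. Estimate the center $\widehat{\mathbb P}$ and select $\varepsilon$, for example by Section 4.1.
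2. Compute $\Sigma$ and form (1) with $\rho=u^\beta/\sqrt k$.
3. Compute the minimum-displacement map from $N(0,K_\rho)$ to $\widehat{\mathbb P}$.
4. Minimize the worst-case expected loss over $\mathcal U(S_{K_\rho})$.

The added work is the covariance computation in step 2. For $p=\infty$, that step sets $\rho=\varepsilon$, so one transport serves every rank $k$.

## 4 Theoretical Analysis

We first give a radius that is valid for every transport. We then bound the regret of Algorithm 1 and compare it with the alternatives. All proofs are in Appendix A.

### 4.1 Valid radius selection

**Proposition 1 (A common radius).** *Suppose $\mathbb P^\star\ll\widehat{\mathbb P}$. Then $\mathbb P^\star\in\mathcal U(S)$ for every transport $S$ if either*

*(a) $p\le2$ and $\varepsilon\ge\sqrt{2\,\mathrm{KL}(\mathbb P^\star\|\widehat{\mathbb P})}$, or*

*(b) $p\le\infty$ and $\varepsilon\ge\sqrt{2\pi}\,\|\log(\mathrm d\mathbb P^\star/\mathrm d\widehat{\mathbb P})\|_\infty$.*

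This follows from classical Gaussian inequalities. A confidence bound on either estimation error gives one radius that covers the truth for every base. It is therefore meaningful to compare bases at the same radius.

### 4.2 Decision risk certificate

**Theorem 1 (Dimension-free certificate).** *For every $d$, every center of diameter at most $\Delta$, and every $\rho>0$,*
$$
\Omega_k(S_{K_\rho})\le\Delta\big[13\sqrt k\,\rho+(\varepsilon/\rho)^p\big]. \tag{2}
$$
*For $p=\infty$, the bound holds for $\rho\ge\varepsilon$ with the last term omitted. In particular, Algorithm 1 has width at most $14\Delta u^\beta$. Under Assumption 1, whenever its ambiguity set contains $\mathbb P^\star$,*
$$
0\le\mathcal L^\star(\widehat z)-v^\star\le\widehat v-v^\star\le28L\Delta u^\beta.
$$

The certificate involves neither the dimension nor a modulus of continuity. It applies, for instance, to an empirical center, whose transport is discontinuous. For $p=\infty$ and fixed $k$, it is linear in the radius.

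**Theorem 2 (Optimality among all transports).** *For every $k\le d$, there is a center of diameter at most one such that every transport $S$, from a Gaussian of any dimension, satisfies*
$$
\Omega_k(S)\ge u^\beta/48\qquad\text{whenever }u\le1.
$$

Replacing the minimum-displacement map by a flow, a triangular map or a generator with a larger latent space therefore cannot improve Theorem 1 by more than a constant.

### 4.3 Benefits of refitting

ZCZ keep the base fixed. The next theorem gives the cost of that restriction.

**Theorem 3 (Sharp width for a fixed base).** *Let $u\le1$ and*
$$
\Psi=\min\big\{(d/k)^{\beta/2-1/4}u^\beta,\ u^{1/2}\big\}.
$$

*(a) Every center of diameter at most one satisfies $\Omega_k(S_I)\le7\Psi$.*

*(b) For every $K\succ0$, some center of diameter at most one satisfies $\Omega_k(S_K)\ge\Psi/2500$. When $k=1$, a linear loss attains this lower bound.*

The isotropic base is thus the best fixed choice up to constants. For $p=1$ it already matches Theorem 2. For $p>1$ it loses a power of $d/k$, and once $d\ge\varepsilon^{-2}$ its width has order $\sqrt u$ for every $p$. In high dimension, a ball of higher order improves the worst-case rate only if the base is adapted to the center.

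The obvious adaptation is the Gaussian maximum-likelihood fit to the center, which is (1) with $\rho=0$. It can be much worse than no adaptation.

**Theorem 4 (Failure without the ridge).** *For every $\varepsilon>0$ and every $p$, there is a center in $\mathbb R^6$, of diameter at most one and with $\Sigma\succ0$, such that*
$$
\Omega_1(S_\Sigma)\ge1/100.
$$
*A linear loss attains this lower bound.*

In the example, one coordinate records a rare event. The fitted base gives that coordinate almost no variance, so the transport encodes the event in many small regions scattered across the other coordinates. A short move then triggers the event from a constant fraction of source points.

## 5 Scalar Procurement

We now consider the algorithm of ZCZ without modification. Outcomes lie in $[0,1]$, and the base CDF is $F_b$. The fitted map $\widehat T$ is an increasing homeomorphism, with corrected CDF $\widehat F=F_b\circ\widehat T^{-1}$. The ambiguity set is the image under $\widehat T$ of a $\mathsf W_1$ ball around $m$ base scenarios, whose empirical CDF is $F_{b,m}$.

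Their Theorem 2 takes $\varepsilon=r_n+q_m$, where the event
$$
\mathcal E=\{\|\widehat F-F^\star\|_\infty\le r_n,\ \|F_{b,m}-F_b\|_\infty\le q_m\}
$$
has probability at least $1-\alpha$. On $\mathcal E$, the ambiguity set contains $\mathbb P^\star$.

**Theorem 5 (Sharp scalar regret).** *Suppose the base density lies between $1/\kappa$ and $\kappa$.*

*(a) On $\mathcal E$, every problem satisfying Assumption 1 has*
$$
\mathcal L^\star(\widehat z)-v^\star\le\widehat v-v^\star\le L(2\sqrt{\kappa\varepsilon}+\varepsilon).
$$

*(b) Let $\ell(z,y)=cz+(y-z)_+$ with $z\in[0,1]$ and $0<c<1$. For every sufficiently small $\varepsilon$, there is a continuous, strictly increasing $F^\star$ such that, on $\mathcal E$,*
$$
\mathcal L^\star(\widehat z)-v^\star\ge\tfrac1{22}\sqrt{\varepsilon/\kappa}.
$$

Without covariates, the interpolated empirical diagnostic and $m=n$ give $\varepsilon\asymp n^{-1/2}$ uniformly over the truth. The worst-case regret of DT-DRO then has order $n^{-1/4}$. An ordinary ball with the same center and radius has regret at most $2L\varepsilon$ on $\mathcal E$. The geometry that improves the certificate in favorable cases can therefore square the sample size needed for a given regret.

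## 6 Conclusion

The base model continues to affect DT-DRO after its errors have been corrected. A fixed base pays a sharp dimension-dependent price when $p>1$, and an exact covariance fit has no uniform guarantee. A ridge-adjusted fit attains the best worst-case regret of any transport.

Our multivariate results concern Gaussian bases, exact optimal maps and the population source ball. They do not account for scenario or solver error, and we report no numerical experiments. The ridge also depends on the radius. We do not know whether a single transport can be optimal, with dimension-free constants, at all radii at once.

# Appendix

## A Detailed proofs

For $M\succeq0$, write $|v|_M=(v^\top Mv)^{1/2}$. Let $\Phi$ be the standard normal CDF. The hazard rate $\mathfrak h(b)=\Phi'(b)/\Phi(-b)$ is increasing, with $\mathfrak h(b)\ge b$ and $\mathfrak h(0)=\sqrt{2/\pi}$. We use three classical results.

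- *Gaussian isoperimetry* (Borell, 1975). If $\gamma(A)=\Phi(b)$, the open $\eta$-neighborhood of $A$ has measure at least $\Phi(b+\eta)$.
- *Talagrand's inequality* (1996). $\mathsf W_2(\mathbb Q,\gamma)^2\le2\,\mathrm{KL}(\mathbb Q\|\gamma)$.
- *Strassen's theorem* (1965). $\mathsf W_\infty(\mathbb Q,\gamma)\le\eta$ if, for every closed $A$, the closed $\eta$-neighborhood of $A$ has $\gamma$-measure at least $\mathbb Q(A)$.

### A.1 Proofs of Lemma 1 and Proposition 1

**Lemma 1.** The class $\mathcal F_k$ is closed under negation. If $\mathbb P^\star\in\mathcal U(S)$, then for every $z$,
$$
\mathcal L^\star(z)\le\sup_{\mathbb Q\in\mathcal U(S)}\mathbb E_{\mathbb Q}\ell(z,Y)\le\mathbb E_{\widehat{\mathbb P}}\ell(z,Y)+L\Omega_k\le\mathcal L^\star(z)+2L\Omega_k.
$$
Evaluating at $\widehat z$ and at a true optimizer proves the first claim. When $\widehat{\mathbb P}=\mathbb P^\star$, the last step is unnecessary, so the regret is at most $L\Omega_k$.

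Conversely, let $0\le t<\Omega_k$. Choose $f\in\mathcal F_k$ whose worst-case mean exceeds $\mathbb E_{\widehat{\mathbb P}}f+t$. On $\mathcal Z=[0,1]$, set
$$
\ell(z,y)=L\big[zf(y)+(1-z)(\mathbb E_{\widehat{\mathbb P}}f+t)\big].
$$
The robust objective is strictly increasing in $z$. Hence $\widehat z=0$, and its regret is $Lt$. ∎

**Proposition 1.** Let $\mathbb Q$ have density $(\mathrm d\mathbb P^\star/\mathrm d\widehat{\mathbb P})\circ S$ with respect to $\gamma$. Then $S_\#\mathbb Q=\mathbb P^\star$ and $\mathrm{KL}(\mathbb Q\|\gamma)=\mathrm{KL}(\mathbb P^\star\|\widehat{\mathbb P})$. Talagrand's inequality gives (a).

For (b), let $t$ be the supremum norm of the log density. For $0<\gamma(A)<1$, the log-odds of $\mathbb Q(A)$ exceed those of $\gamma(A)$ by at most $2t$. The log-odds of $\Phi(b)$ have derivative $\mathfrak h(b)+\mathfrak h(-b)\ge\sqrt{2/\pi}$. By isoperimetry, enlarging $A$ by $\sqrt{2\pi}\,t$ raises its Gaussian log-odds by at least $2t$. Strassen's condition follows, since it is trivial when $\gamma(A)\in\{0,1\}$. Finally, $\mathsf W_p\le\mathsf W_\infty$. ∎

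### A.2 Two estimates for the potential

In Sections A.2–A.4, scale and translate so that $\Delta=1$, the support of $\widehat{\mathbb P}$ contains the origin, and the base is centered. Then $\varphi$ is 1-Lipschitz and $\operatorname{tr}\Sigma\le1/2$. For $M\succeq0$, define
$$
D_M(x)=\mathbb E\varphi(x+\xi)-\varphi(x)\ge0,\qquad\xi\sim N(0,M).
$$
The first estimate controls an adversarial move through this random perturbation.

**Lemma 2.** *For all $x,x'$, the increment $V=T(x')-T(x)$ satisfies*
$$
\sqrt{2/\pi}\,|V|_M\le2D_M(x)+\langle V,x'-x\rangle.
$$

*Proof.* Put $b(v)=\varphi(x+v)-\varphi(x)-\langle T(x),v\rangle\ge0$. The subgradient inequalities at $x'$ and at $x$ give
$$
\varphi(x+v)\ge\varphi(x)+\langle T(x),x'-x\rangle+\langle T(x'),x+v-x'\rangle.
$$
Thus $\langle V,v\rangle\le b(v)+\langle V,x'-x\rangle$. Applying this to both $v$ and $-v$ yields
$$
|\langle V,v\rangle|\le b(v)+b(-v)+\langle V,x'-x\rangle.
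$$
Average over $v\sim N(0,M)$. ∎

**Lemma 3.** *Let $X\sim N(0,K)$.*

*(a) If $0\preceq A\preceq K$ and $t>0$, then $\mathbb ED_{tA}(X)\le\frac t2\sqrt{\operatorname{tr}A}$.*

*(b) If $\Sigma\preceq K$ and $\operatorname{tr}(K^{-1}M)\le\frac12$, then $\mathbb ED_M(X)\le\frac58\operatorname{tr}M$.*

*Proof.* (a) Write $X=X_1+X_2$ with independent centered Gaussian terms of covariances $A$ and $K-A$. Adding independent $N(0,tA)$ noise gives the law of $\sqrt{1+t}\,X_1+X_2$. Since $\varphi$ is 1-Lipschitz,
$$
\mathbb ED_{tA}(X)\le(\sqrt{1+t}-1)\,\mathbb E|X_1|\le\tfrac t2\sqrt{\operatorname{tr}A}.
$$

(b) For $t\in[0,1]$, let $K^t=K+tM$ and $X_t\sim N(0,K^t)$. Let $H_t$ be the Hessian at zero of the smooth convex function $x\mapsto\mathbb E\varphi(x+X_t)$. The heat equation gives
$$
\mathbb ED_M(X)=\frac12\int_0^1\operatorname{tr}(MH_t)\,\mathrm dt.
$$
It suffices to show $H_t\preceq\frac54I$.

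Let $\bar y$ be the mean of $\widehat{\mathbb P}$, and let $R_t$ be the density of $N(0,K^t)$ with respect to $N(0,K)$. Gaussian integration by parts and a change of measure give, for vectors $a$ and $b$,
$$
a^\top H_tb=\mathbb E\big[R_t(X)\,\langle a,(K^t)^{-1}X\rangle\,\langle b,T(X)-\bar y\rangle\big]. \tag{3}
$$
The last factor has second moment $|b|_\Sigma^2\le|b|_K^2$.

For the other two factors, diagonalize $tK^{-1/2}MK^{-1/2}$. Its eigenvalues $\lambda_i\ge0$ sum to at most $1/2$. In the corresponding coordinates of $K^{-1/2}X$, weighting by $R_t^2$ gives a product Gaussian measure with total mass $\prod_i(1-\lambda_i^2)^{-1/2}$ and variances $(1+\lambda_i)/(1-\lambda_i)$. If $\tilde a_i$ are the coordinates of $K^{-1/2}a$, then
$$
\mathbb E\big[R_t(X)^2\langle a,(K^t)^{-1}X\rangle^2\big]
=\prod_i(1-\lambda_i^2)^{-1/2}\sum_i\frac{\tilde a_i^2}{1-\lambda_i^2}
\le(4/3)^{3/2}|a|_{K^{-1}}^2.
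$$
Here we used $\prod_i(1-\lambda_i^2)\ge1-\sum_i\lambda_i^2\ge3/4$.

Since $(4/3)^{3/2}<(5/4)^2$, Cauchy–Schwarz in (3) gives $|a^\top H_tb|\le\frac54|a|_{K^{-1}}|b|_K$. Equivalently,
$$
\|K^{1/2}H_tK^{-1/2}\|_{\rm op}\le5/4.
$$
This matrix is similar to $H_t$, so every eigenvalue of $H_t$ is at most $5/4$. Because $H_t$ is symmetric, $H_t\preceq\frac54I$. ∎

The last step removes any dependence on the condition number of $K$. It is available because the transport is a gradient.

### A.3 Proof of Theorem 1

Represent a law in the source ball by a coupling $(s,s+h)$ with $s\sim\gamma$ and $\|h\|_{L^p}\le\varepsilon$. Put
$$
X=K^{1/2}s,\quad X'=K^{1/2}(s+h),\quad V=T(X')-T(X),\quad J=\langle V,X'-X\rangle.
$$
Then $|V|\le1$ and $0\le J\le|h|\,|V|_K$. It suffices to bound $\mathbb E|PV|$ for every projection $P$ of rank at most $k$.

Take $K=\Sigma+\rho^2I$ and let $E=\{|h|\le\rho\}$. On $E$ we have $J\le\rho|V|_\Sigma+\rho^2$. Lemma 2 with $M=2\pi\rho^2\Sigma$ gives $\rho|V|_\Sigma\le D_M(X)+J/2$. Combining these bounds, $J\le2D_M(X)+2\rho^2$ on $E$. Lemma 3(a) now yields
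$$
\mathbb E[J\mathbf 1_E]\le(\sqrt2\,\pi+2)\rho^2.
$$

Next take $M'=\rho^2P/(2k)$. Since $K\succeq\rho^2I$, we have $\operatorname{tr}(K^{-1}M')\le1/2$. Lemmas 2 and 3(b) give
$$
\frac{\rho}{\sqrt{\pi k}}\,\mathbb E[|PV|\mathbf 1_E]
\le2\,\mathbb ED_{M'}(X)+\mathbb E[J\mathbf 1_E]
\le\big(\tfrac58+\sqrt2\,\pi+2\big)\rho^2.
$$
Hence $\mathbb E[|PV|\mathbf 1_E]\le13\sqrt k\,\rho$.

Outside $E$, use $|PV|\le1$ and $\Pr(E^c)\le(\varepsilon/\rho)^p$. For $p=\infty$ and $\rho\ge\varepsilon$, the event $E^c$ is null. This proves (2).

At $\rho=u^\beta/\sqrt k$, we have $\sqrt k\rho=u^\beta$ and, for finite $p$, $(\varepsilon/\rho)^p=u^\beta$. Lemma 1 gives the certificate. ∎

### A.4 Proof of Theorem 3(a)

Use the notation of Section A.3 with $K=I$. Lemma 2 with $M=t^2P$ and Lemma 3(a) give
$$
\sqrt{2/\pi}\;t\,\mathbb E|PV|\le t^2\sqrt k+\mathbb EJ.
$$
Optimizing over $t>0$,
$$
\mathbb E|PV|\le\sqrt{2\pi}\,k^{1/4}\sqrt{\mathbb EJ}. \tag{4}
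$$
Since $\mathbb EJ\le\mathbb E|h|\le\varepsilon$, the right side is at most $\sqrt{2\pi u}$.

For the other bound, set $\rho=(\sqrt d\,\varepsilon)^\beta/\sqrt d$ and $M=2\pi\rho^2I$. On $\{|h|\le\rho\}$, Lemma 2 gives
$$
J\le\rho|V|\le D_M(X)+J/2.
$$
By Lemma 3(a), this event contributes at most $2\pi\sqrt d\,\rho^2$ to $\mathbb EJ$. Its complement contributes at most $\varepsilon^p\rho^{1-p}=\sqrt d\,\rho^2$, and nothing if $p=\infty$. Substituting in (4),
$$
\mathbb E|PV|\le\sqrt{2\pi(2\pi+1)}\,(k/d)^{1/4}(\sqrt d\,\varepsilon)^\beta
\le7(d/k)^{\beta/2-1/4}u^\beta.
$$
This proves (a). ∎

### A.5 Proof of Theorem 2

The following lemma is also used in Section A.6.

**Lemma 4.** *Let $\mathcal A\subset\mathbb R^k$ be finite and $\delta$-separated. Let $s\mapsto s'$ be Borel with $|s'-s|\le\eta$. Suppose that, with $\gamma$-probability at least $\theta$, the first $k$ coordinates of $S(s)$ and $S(s')$ form distinct points of $\mathcal A$. If $\theta^{1/p}\eta\le\varepsilon$, then $\Omega_k(S)\ge\theta\delta/4$. For $k=1$, a linear function attains this bound.*

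*Proof.* Restrict to a sub-event of probability exactly $\theta$. Assign independent uniform values in $\{0,\delta\}$ to the points of $\mathcal A$. Each assignment extends to a 1-Lipschitz function $g$ on $\mathbb R^k$.

On the sub-event, move $s$ to $s'$ when doing so increases $g$. Leave all other points fixed. The resulting law lies in the source ball. Its gain, averaged over assignments, is $\theta\delta/4$, so some assignment gains at least this much. If $k=1$, one of $g(a)=a$ and $g(a)=-a$ gains at least $\theta\delta/2$. ∎

By comparing volumes, the ball of radius $1/2$ in $\mathbb R^k$ contains $2^k$ points that are $1/4$-separated. Let $\widehat{\mathbb P}$ be uniform on these points, embedded in $\mathbb R^d$. For any transport $S$, their preimages $A_i$ have measure $2^{-k}=\Phi(-b)$ with $b\ge0$.

We claim that $\mathfrak h(b)\ge\sqrt k/2$. For $k=1$, this follows from the value of $\mathfrak h(0)$. For $k\ge2$,
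$$
\mathfrak h(b)^2\ge b\,\mathfrak h(b)\ge\int_0^b\mathfrak h(t)\,\mathrm dt=(k-1)\log2\ge k/4.
$$

Put $\eta=u^\beta/\sqrt k$ and $B_i=\bigcup_{j\ne i}A_j$. By isoperimetry, the points at distance at least $\eta$ from $B_i$ have measure at most
$$
\Phi(-b-\eta)\le2^{-k}e^{-\eta\,\mathfrak h(b)}\le2^{-k}e^{-u^\beta/2}.
$$
Summing over $i$, a set of measure at least $1-e^{-u^\beta/2}\ge u^\beta/3$ can be moved to a different cell by less than $\eta$. To make the move Borel, choose the first suitable point of a fixed countable dense subset of $B_i$.

Since $u^{\beta/p}\eta=\varepsilon$, Lemma 4 applies with $\theta=u^\beta/3$ and $\delta=1/4$. ∎

### A.6 Proof of Theorem 3(b)

If $d<2k$, then $\Psi\le2^{1/4}u^\beta$ and the proof of Theorem 2 suffices. Otherwise set
$$
N=\min\{d-k,\lfloor\varepsilon^{-2}\rfloor\},\qquad r=(k/N)^{1/4},\qquad\theta=(\sqrt N\varepsilon)^\beta,\qquad\eta=\theta/\sqrt N.
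$$
Then $N\ge k$, $r\le1$, $\theta\le1$ and $\theta^{1/p}\eta=\varepsilon$. We construct a transport in which a short move in $N$ auxiliary coordinates resamples the $k$ coordinates seen by the loss.

**The potential.** Order the eigenvalues of $K$ increasingly and rescale so that the $k$-th is one. In the eigenbasis, $K=\operatorname{diag}(K_1,K_2,K_3)$ with $K_1\preceq I_k$ and $K_2\succeq I_N$. A base sample has the form $(x,K_2^{1/2}w,x_3)$, where $x\sim N(0,K_1)$ and $w\sim N(0,I_N)$ are independent. A move of $w$ has its Euclidean length in standardized coordinates.

Let $\mathcal A$ be a maximal $(r/5)$-separated subset of the ball of radius $3$ in $\mathbb R^k$. Let $\mathcal V=\{\pm N^{-1/2}\}^N$. Draw a Poisson process $\{(a_i,v_i,g_i)\}$ on $\mathcal A\times\mathcal V\times\mathbb R$ with intensity $e^{-k|a|^2/(2r^2)}e^{-g}\,\mathrm dg$, using counting measure on the finite factors. Define
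$$
\varphi(x,K_2^{1/2}w,x_3)=\frac17\max_i\Big\{\langle x,a_i\rangle+\langle w,v_i\rangle+\frac{g_i}{\sqrt N}\Big\}.
$$
Each pair $(a,v)$ almost surely has a largest $g_i$, so $\varphi$ is a maximum of finitely many affine functions. Their slopes $(a,K_2^{-1/2}v,0)/7$ form a set of diameter at most $\sqrt{40}/7<1$. Let the center be the pushforward of the base by $\nabla\varphi$. By uniqueness, $\varphi$ is its transport potential.

**The ranked points.** Fix $(x,w)$ and define scores
$$
\sigma_i=g_i+\sqrt N\big(\langle x,a_i\rangle+\langle w,v_i\rangle\big).
$$
Since $k/r^2=\sqrt{Nk}$, the process $\{(a_i,v_i,\sigma_i)\}$ is Poisson with intensity proportional to
$$
\exp\Big(-\frac{k}{2r^2}\big|a-x/\sqrt k\big|^2\Big)\cdot e^{\sqrt N\langle w,v\rangle}\cdot e^{-\sigma}\,\mathrm d\sigma. \tag{5}
$$
Relabel the points by decreasing score. The product form of (5) shows that the $a$-marks, the $v$-marks and the scores are mutually independent. Each sequence of marks is i.i.d., with law proportional to its factor in (5). The numbers $e^{-\sigma_i}$ are the arrival times of a homogeneous Poisson process, so $\sigma_1-\sigma_2$ is standard exponential.

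**Changing the maximizer.** Move $w$ to $w'=w+\eta(v_2-v_1)/2$, a distance of at most $\eta$. The new maximizer $i'$ is almost surely unique. It is determined by the scores and the $v$-marks alone.

Put $W=|v_2-v_1|^2/2\in[0,2]$. The move raises the second score relative to the first by $\theta W$. Hence $i'\ne1$ whenever $\sigma_1-\sigma_2<\theta W$.

Given $w$, the marks $v_1$ and $v_2$ disagree in coordinate $j$ with probability $1/(2\cosh^2w_j)$. Therefore
$$
\mathbb EW=\mathbb E\cosh^{-2}(w_1)\ge\mathbb Ee^{-w_1^2}=1/\sqrt3.
$$
Since $1-e^{-t}\ge0.4t$ on $[0,2]$, we obtain $\Pr(i'\ne1\mid x)\ge\theta/5$ for every $x$.

**Changing the outcome.** Given $x$ and $i'\ne1$, the marks $a_1$ and $a_{i'}$ are independent draws from the first factor of (5). By Markov's inequality, $|x|\le2\sqrt k$ with probability at least $3/4$.

For such $x$, the ball of radius $4r/5$ about $x/\sqrt k$ is covered by balls of radius $r/5$ centered in $\mathcal A$. Thus at least $4^k$ points of $\mathcal A$ lie within $r$ of $x/\sqrt k$. Their total weight in the first factor of (5) is at least $4^ke^{-k/2}\ge2$, while each weight is at most one. It follows that $a_1\ne a_{i'}$ with conditional probability at least $1/2$.

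Altogether, $\Pr(a_1\ne a_{i'})\ge3\theta/40$. By Fubini's theorem, some realization of the Poisson process has at least this probability over $(x,w)$, with unique maximizers before and after the move. Fix that realization. Lemma 4 with $\delta=r/35$ gives
$$
\Omega_k(S_K)\ge\frac{3\theta r}{5600}=\frac3{5600}(N/k)^{\beta/2-1/4}u^\beta.
$$
Finally, $N/k\ge\frac12\min\{d/k,u^{-2}\}$, and the exponent lies in $[0,1/4]$. The right side is therefore at least $3\cdot2^{-1/4}\Psi/5600\ge\Psi/2500$. ∎

### A.7 Proof of Theorem 4

Choose $\zeta\le\min\{1/10,\varepsilon/2\}$ with $1/\zeta$ an integer. Divide $[-1,1]$ into intervals of length $\zeta$, and let $\mathcal G$ be their midpoints. Define the convex functions
$$
g(t)=\max_{|a|\le1}(at-a^2/2),\qquad g_\zeta(t)=\max_{a\in\mathcal G}(at-a^2/2).
$$
On $[-1,1]$, their difference $e=g-g_\zeta$ equals $\frac12\operatorname{dist}(t,\mathcal G)^2\le\zeta^2/8$. Elsewhere it is at least $\zeta^2/8$. For $\lambda>0$ and $s\in\mathbb R^6$, set
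$$
\psi(s)=\max\Big\{\sum_{j\le5}g(s_j),\ \sum_{j\le5}g_\zeta(s_j)+\lambda s_6\Big\},
\qquad
B(s)=\mathbf 1\Big\{\lambda s_6>\sum_{j\le5}e(s_j)\Big\}.
$$
Then $\psi$ is convex and $\partial_6\psi=\lambda B$ almost everywhere.

**Choosing $\lambda$.** Under $\gamma$, the probability $b(\lambda)=\Pr(B=1)$ is continuous and at most $1/2$. There is a constant $C_\zeta$ with $\Pr\{e(s_1)\le t\}\le C_\zeta\sqrt t$ for all $t>0$. Independence gives $b(\lambda)=O(\lambda^{5/2})$ as $\lambda\downarrow0$. On the other hand,
$$
b(\zeta^2)\ge\Pr\Big\{\max_{j\le5}|s_j|\le1,\ s_6>5/8\Big\}>0.03.
$$
So $\operatorname{Var}B<\lambda^2$ for small $\lambda$, and $\operatorname{Var}B>\lambda^2$ at $\lambda=\zeta^2$. Fix $\lambda\in(0,\zeta^2)$ with $\operatorname{Var}B=\lambda^2$. Then $b(\lambda)\le2\zeta^4$.

**Matching the covariance.** The function $\psi$ is invariant under permutations and sign changes of its first five arguments. Hence
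$$
\operatorname{Cov}(\nabla\psi)=\operatorname{diag}(\sigma^2I_5,\lambda^4)
$$
for some $\sigma\ge0$. The derivative $\partial_1\psi$ has mean zero, lies in $[-1,1]$, and is within $\zeta/2$ of $s_1$ clipped to $[-1,1]$. Consequently,
$$
\sigma\ge\Pr(|s_1|>1)^{1/2}-\zeta/2>1/2.
$$

Put $K=\operatorname{diag}(\sigma I_5,\lambda^2)$ and $S=K^{-1/2}\nabla\psi/7$, and let $\widehat{\mathbb P}=S_\#\gamma$. This center has covariance $\Sigma=K/49$ and diameter at most $\sqrt{41}/7<1$. Moreover, $S(s)=\nabla\varphi(K^{1/2}s)$ for the convex function $\varphi(x)=\psi(K^{-1/2}x)/7$. Thus $S=S_\Sigma$ wherever $\psi$ is differentiable, and its last coordinate is $B/7$.

**The adverse law.** When $\max_{j\le5}|s_j|\le1$ and $s_6>0$, move the first five coordinates to the nearest point of $\mathcal G^5$. The distance is at most $\sqrt5\,\zeta/2\le\varepsilon$. At the new point, $\psi$ is differentiable and $B=1$.

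This event has probability greater than $0.074$. The mean of the last outcome coordinate therefore increases by at least $(0.074-2\zeta^4)/7>1/100$. ∎

### A.8 Proof of Theorem 5

**Upper bound.** We use the standard comparison of the Kolmogorov and Wasserstein distances. If a CDF differs from $F_b$ by $t$ at some point, monotonicity and the bound $F_b'\le\kappa$ force an area of at least $t^2/(2\kappa)$ between the two curves.

On $\mathcal E$, every law in the source ball is within $2\varepsilon$ of the base in $\mathsf W_1$. Its CDF is therefore uniformly within $2\sqrt{\kappa\varepsilon}$ of $F_b$. An increasing homeomorphism preserves this uniform distance. Thus every transported law $\mathbb Q$ satisfies
$$
\mathsf W_1(\mathbb Q,\mathbb P^\star)\le\|F_{\mathbb Q}-F^\star\|_\infty\le2\sqrt{\kappa\varepsilon}+\varepsilon.
$$
Containment of $\mathbb P^\star$ and the Lipschitz property of the loss give (a), as in Lemma 1.

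**Lower bound.** Set $\theta=\sqrt{\varepsilon/(30\kappa)}$ and $\zeta=\theta/4$. Take $\varepsilon$ small enough that $\varepsilon\le\theta$ and $2\theta<\min\{c,1-c\}$. Let $1-F^\star$ interpolate linearly between
$$
(0,1),\quad(\zeta,c-\theta),\quad(1-\zeta,c-2\theta),\quad(1,0).
$$

Work on $\mathcal E$, and put $t_1=F_b^{-1}(1-c-2\theta)$ and $t_2=\widehat T^{-1}(1-\zeta)$. Since $F_b(t_2)=\widehat F(1-\zeta)$, the difference $F_b(t_2)-F_b(t_1)$ is within $r_n$ of $4\theta$. Hence $0<t_2-t_1\le5\kappa\theta$. The scenario mass in $(t_1,t_2]$ is at most $4\theta+r_n+2q_m\le6\theta$.

Moving this mass to $t_2$ costs at most $30\kappa\theta^2=\varepsilon$. After transport, the resulting law gives $[1-\zeta,1]$ mass at least $1-F_{b,m}(t_1)\ge c+\theta$. For every $z\le1/2$, the robust objective is therefore at least
$$
cz+(1-\zeta-z)(c+\theta)\ge c(1-\zeta)+\theta(\tfrac12-\zeta)>c.
$$
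At $z=1$ the objective equals $c$, so $\widehat z>1/2$.

The true risk has derivative $c-(1-F^\star(z))\ge\theta$ on $[\zeta,1]$. It follows that
$$
\mathcal L^\star(\widehat z)-v^\star\ge\theta(\tfrac12-\zeta)\ge\frac\theta4\ge\frac1{22}\sqrt{\varepsilon/\kappa}.
$$
This proves (b). ∎
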